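# Size-Independent Contractivity of Adjacency Matrix Dynamics: A Norm Transfer Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Graph Neural Network (GNN) can be defended against edge attacks by evolving the adjacency matrix with permutation-equivariant residual layers. Eliasof, Murari, Sherry and Schönlieb stated a sufficient condition for such a layer to be contractive in the vectorized $\ell^1$ norm. We show that a single edge refutes this statement, and we replace it with a necessary and sufficient criterion. If equivariant layers have Lipschitz constant $q<1$ in *any* common norm, however badly conditioned, then a composition of $L$ of them has $\ell^1$ Lipschitz constant at most $CL^mq^L$. Neither $C$ nor $m$ depends on that norm or on the number of nodes. Consequently, each layer is a strict contraction in a norm equivalent to $\ell^1$ uniformly in the graph size. The result covers all non-affine Lipschitz activations, directed graphs, hypergraphs and multiple channels. We also compute the optimal rate for two families of layers, one of which lies beyond the reach of diagonal dominance conditions.

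## 1 Introduction

An adversary who attacks a graph typically inserts or deletes a few edges. The size of such an attack is measured by the vectorized $\ell^1$ distance between adjacency matrices. A useful guarantee should therefore be stated in this norm, and it should not deteriorate as the graph grows. A Euclidean guarantee does not directly meet the second requirement, since converting it to $\ell^1$ costs a factor equal to the number of nodes.

The CSGNN architecture of Eliasof et al. [1] evolves the adjacency matrix by Euler steps $\mathbf A\mapsto \mathbf A+h\sigma(M(\mathbf A))$, where $M$ is linear and permutation-equivariant. Their main result on these dynamics, [1, Theorem 4.3], asserts that a diagonal dominance condition on $M$ and a step-size restriction make the step $1$-Lipschitz in $\ell^1$. As we show, this is false, including for LeakyReLU. Moreover, with ReLU and invertible $M$, no step that mixes different entries is $1$-Lipschitz in $\ell^1$.

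We therefore ask when the step contracts in a norm that agrees with $\ell^1$ up to a factor independent of the graph size. An evident necessary condition is that it contracts in some norm. We prove that, for strict contraction, this condition is also sufficient.

**Main contributions.**

(i) We give a counterexample to [1, Theorem 4.3], and a valid guarantee under the same hypotheses.

(ii) Our main result, Theorem 4.2, shows that the best rate attainable in any norm is also attained in $\ell^1$, up to a polynomial in the depth that does not depend on the graph size.

(iii) We obtain exact rates and exact step-size ranges for layers with prescribed coefficient bounds and for self-adjoint layers.

**Outline of the paper.** Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 states the results, Section 5 illustrates them, and Section 6 discusses their scope. The proofs are in the supplementary material.

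## 2 Related Work

**Contractive neural dynamics.** Davydov, Proskurnikov and Bullo [2] compute worst-case logarithmic norms of recurrent networks in diagonally weighted $\ell^1$ and $\ell^\infty$ norms; see also [3]. Kuang and Lin [4] characterize the vector fields that are weakly contracting in $\ell^1$ or $\ell^\infty$. Euclidean conditions are given by Centorrino et al. [5] for symmetric weights, and by Gokhale et al. [6] through matrix inequalities. Each of these results gives contraction in the norm used for the test. Our one-step calculations are discrete-time adaptations of [2, 5]. The new element is the transfer from an arbitrary norm to $\ell^1$ with no dependence on the dimension.

**Products of matrices.** Rota and Strang [7] introduced the joint spectral radius $\varrho$ and the norms that nearly attain it. For a compact family in dimension $d$ with $\varrho>0$, products of length $L$ are $O(L^{d-1}\varrho^L)$ [8, Lemma 5]. Epperlein and Wirth [8] conjectured a uniform version of this bound. Colbrook and Stepaniants [9] obtain a uniform constant once the dimension and a norm bound are fixed. Like ours, their argument starts from a nearly extremal norm and isolates its large scale factors. For undirected graphs on $n$ nodes, $d=n(n+1)/2$. For the families arising from equivariant layers, we remove the dimension from both the exponent and the constant.

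**Equivariant layers and large graphs.** Maron et al. [10] describe equivariant linear maps through equality patterns of indices. Cai and Wang [11] bound these maps uniformly in $n$, in a norm that rescales each pattern separately. The entrywise norms in our proof follow the same idea. Bonnet, Pouradier Duteil and Sigalotti [12] show that $L^2$ consensus implies $L^\infty$ consensus for suitably connected graphon models. Transferring a growth rate between norms by means of smoothing operators is classical for Schrödinger semigroups [13]. In our setting the initial norm is arbitrary, no positivity is assumed, and the Jacobians are neither smoothing nor equivariant.

## 3 Preliminaries

**Notations.** An undirected graph on $n\ge2$ nodes is represented by a real symmetric matrix $\mathbf A$. We write $\|\mathbf A\|_1=\sum_{i,j}|\mathbf A_{ij}|$, use the same symbol for the induced operator norm, and denote the corresponding Lipschitz constant by $\mathrm{Lip}_1$. As in [1], *contractive* means $1$-Lipschitz.

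The activation $\sigma:\mathbb R\to\mathbb R$ is Lipschitz and not affine. Let $a<b$ be the essential infimum and supremum of $\sigma'$, and set
$$\beta=\max\{|a|,|b|\},\qquad \gamma=\beta/(b-a)\ge 1/2.$$

**Adjacency dynamics.** A layer is a map
$$\Psi(\mathbf A)=\mathbf A+h\,\sigma(M(\mathbf A)),\qquad h>0,\tag{1}$$
where $\sigma$ acts entrywise and $M$ is linear and commutes with relabelling the nodes. With $\mathbf r=\mathbf A\mathbf 1$ and $\mathbf y$ the diagonal of $\mathbf A$, the map used in [1] is
$$\begin{aligned}M(\mathbf A)={}&k_1\mathbf A+k_2\,\mathrm{diag}(\mathbf y)+\frac{k_3}{2n}(\mathbf r\mathbf 1^\top+\mathbf 1\mathbf r^\top)+k_4\,\mathrm{diag}(\mathbf r)\\&+\frac{k_5\mathbf 1^\top\mathbf r+k_7\mathbf 1^\top\mathbf y}{n^2}\mathbf 1\mathbf 1^\top+\frac{k_6\mathbf 1^\top\mathbf r+k_8\mathbf 1^\top\mathbf y}{n}I_n+\frac{k_9}{2n}(\mathbf y\mathbf 1^\top+\mathbf 1\mathbf y^\top).\end{aligned}\tag{2}$$
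Put $\kappa=\sum_{i=2}^9|k_i|$. Each of the nine basic maps has $\ell^1$ norm at most one, so $\|M-k_1I\|_1\le\kappa$. The hypotheses of [1, Theorem 4.3] are
$$0\le a,\quad b\le1,\quad \alpha\le0,\quad k_1=\alpha-\kappa,\quad h\le \frac{2}{2\kappa-\alpha}.\tag{H}$$

**General states.** Our main theorem applies to tensors of order $p$ with $c$ channels. Their entries are indexed by a set $\Omega$, which is either $[n]^p\times[c]$ or, for symmetric tensors, its quotient under reordering of the $p$ node indices. Undirected graphs are the symmetric case with $p=2$ and $c=1$. The norm $\|\cdot\|_1$ sums over all entries of the full tensor, and $M$ may be any equivariant linear map on $\mathbb R^\Omega$. In set operations, an index $\omega\in\Omega$ stands for its set of nodes.

**Measuring contraction.** Consider a nonempty family of layers (1), given by pairs $(h,M)$, such that
$$K:=1+\beta\sup h\|M\|_1<\infty.$$
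A family with one member corresponds to shared weights.

**Definition 3.1 (Optimal rate).** Let $\mathcal J$ be the set of matrices $I+hDM$ on $\mathbb R^\Omega$, where $(h,M)$ belongs to the family and $D$ is diagonal with entries in $[a,b]$. The *optimal rate* is the joint spectral radius
$$\varrho=\lim_{L\to\infty}\ \sup_{J_1,\dots,J_L\in\mathcal J}\|J_L\cdots J_1\|_1^{1/L}.$$

The following standard lemma explains the name.

**Lemma 3.2.** For each layer and each pair of inputs, $\Psi(\mathbf A)-\Psi(\mathbf A_*)=J(\mathbf A-\mathbf A_*)$ for some $J\in\mathcal J$. If $M$ is invertible, the Lipschitz constant of $\Psi$ in any norm equals $\max_D\|I+hDM\|$. If all layers are $q$-Lipschitz in a common norm, with $q<1$, then $\varrho\le q$.

## 4 Method

### 4.1 Limits of One-Step Contractivity

We first examine the conclusion claimed in [1].

**Proposition 4.1 (Equation (1) can expand the $\ell^1$ distance).** Let $M$ be as in (2), and let $0\le a<b=1$.

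(i) Take $\sigma(s)=\max\{as,s\}$, $\alpha\le0$, $k_4=\kappa>a|\alpha|/(1-a)$, $k_1=\alpha-\kappa$, and all other coefficients zero. For every $h>0$, the layer strictly increases the $\ell^1$ distance between the empty graph and a graph with one edge. In particular, (H) does not imply contractivity.

(ii) Let $M$ be invertible. For $E_1=e_1e_1^\top$ and $E_2=(e_1e_2^\top+e_2e_1^\top)/2$, write $M(E_j)=\mu_jE_j+V_j$, where $V_j$ vanishes on the support of $E_j$. Then
$$\mathrm{Lip}_1(\Psi)=\max_{j\in\{1,2\}}\ \max_{d\in\{a,1\}}\big(|1+hd\mu_j|+h\|V_j\|_1\big).$$

The proof is in Appendix A. When $a=0$, part (ii) shows that contractivity forces $V_1=V_2=0$, so that $M$ acts entrywise. The gap in [1, Appendix E] occurs in the estimate of a column sum of the Jacobian. The slope multiplying $k_1$ is omitted there, although it can be smaller than the slopes multiplying the other entries of the column.

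### 4.2 From an Arbitrary Norm to the Vectorized $\ell^1$ Norm

We now state the main result, which is proved in Appendix B.

**Theorem 4.2 (Equation (1) attains its optimal rate in $\ell^1$, uniformly in the graph size).** There is an integer $m\ge1$, depending only on $(p,c)$, such that the following hold for every $n$, every non-affine Lipschitz $\sigma$, and every family of layers as in Section 3.

(i) Every composition $\Phi$ of $L\ge1$ layers from the family satisfies
$$\|\Phi(\mathbf A)-\Phi(\mathbf A_*)\|_1\le(4\gamma KL)^m\varrho^L\,\|\mathbf A-\mathbf A_*\|_1.\tag{3}$$
In addition, for every entry $\eta\in\Omega$,
$$|\Phi(\mathbf A)_\eta-\Phi(\mathbf A_*)_\eta|\le(4\gamma KL)^m\varrho^L\sum_{\omega\in\Omega}n^{-|\eta\setminus\omega|}\,|(\mathbf A-\mathbf A_*)_\omega|.\tag{4}$$

(ii) For every $\varepsilon\in(0,1]$, there is a permutation-invariant norm $\|\cdot\|_*$ in which every layer is $(1+\varepsilon)\varrho$-Lipschitz, and which satisfies
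$$\|\mathbf A\|_1\le\|\mathbf A\|_*\le(4\gamma Km/\varepsilon)^m\,\|\mathbf A\|_1.$$

For graphs, $m$ is an absolute constant. By Lemma 3.2, when the maps $M$ are invertible, no norm gives a rate below $\varrho$. Section 5 shows that the polynomial factor cannot be removed.

Inequality (4) also locates the effect of an attack. At a given depth, changing one edge moves an entry sharing one of its endpoints by $O(1/n)$, provided the entry involves a third node. It moves a disjoint off-diagonal entry by $O(1/n^2)$.

**Corollary 4.3 (A necessary and sufficient condition).** Fix $\sigma$, $h$ and $k_1,\dots,k_9$, and let $\varrho_n$ be the optimal rate of the layer on $n$ nodes. The following are equivalent.

(a) There is $q<1$ such that, for every $n$, the layer is $q$-Lipschitz in some norm.

(b) $\sup_n\varrho_n<1$.

(c) There are $q<1$ and $C$ such that, for every $n$, the layer is $q$-Lipschitz in a permutation-invariant norm lying between $\|\cdot\|_1$ and $C\|\cdot\|_1$.

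Under these conditions, $\Psi^L$ is a strict contraction in the vectorized $\ell^1$ norm itself for all $L\ge L_0$, with $L_0$ independent of $n$.

Indeed, Lemma 3.2 gives (a)$\Rightarrow$(b). Theorem 4.2 gives (b)$\Rightarrow$(c), since $K\le1+\beta h(|k_1|+\kappa)$. Finally, (c) implies (a) and $\mathrm{Lip}_1(\Psi^L)\le Cq^L$. The same proof applies when $n$ is restricted to any set of sizes.

### 4.3 Explicit Contractive Adjacency Dynamics

Theorem 4.2 lets us compute $\varrho$ in whichever norm is convenient. In this subsection $M$ is as in (2), and $0\le a<b=1$. For a nondecreasing activation, the normalization $b=1$ only rescales $h$. Set
$$\varphi(\lambda)=\max_{d\in\{a,1\}}\big(|1+hdk_1|+hd\lambda\big).$$

**Theorem 4.4 (Explicit rates for Equation (1)).**

(i) *The original hypotheses.* Under (H), we have $\varphi(\kappa)\le1$, and $\Psi$ is $\varphi(\kappa)$-Lipschitz in the seminorm $\|M(\cdot)\|_1$. Moreover, $\mathrm{Lip}_1(\Psi^L)\le1+2L$. If $\alpha<0$, then also
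$$\mathrm{Lip}_1(\Psi^L)\le(1+2\kappa/|\alpha|)\,\varphi(\kappa)^L.$$

(ii) *Prescribed coefficient bounds.* Fix $h$, $k_1$ and $\kappa_2,\dots,\kappa_9\ge0$. The family of all layers with $|k_i|\le\kappa_i$ for $i\ge2$ has $\varrho=\varphi(\lambda)$, where $\lambda$ is the largest eigenvalue of
$$Q=\begin{pmatrix}\kappa_3+\kappa_5+\frac{\kappa_7+\kappa_9}{n}&\kappa_3+\kappa_5+\kappa_7+\kappa_9\\[2pt] \kappa_4+\kappa_6+\frac{\kappa_2+\kappa_8}{n}&\kappa_2+\kappa_4+\kappa_6+\kappa_8\end{pmatrix}.$$
For $a>0$, we have $\varrho<1$ if and only if $k_1<-\lambda$ and $h<2/(\lambda-k_1)$.

(iii) *Self-adjoint layers.* Suppose that, for some $w>0$,
$$(k_3+k_9,\ k_5+k_7)=w\,(k_4+k_3/n,\ k_6+k_5/n).\tag{5}$$
Then $M$ has real spectrum. If this spectrum is negative, the layer has
$$\varrho=\max_{\mu\in\mathrm{spec}(M)}\ \max_{d\in\{a,1\}}|1+hd\mu|.$$
For $a>0$, we have $\varrho<1$ if and only if $\mathrm{spec}(hM)\subset(-2,0)$.

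The proof is in Appendix C, where the spectrum of $M$ is also reduced to $k_1$ and two $2\times2$ matrices.

The column sums of $Q$ give $\lambda\le\sum_i\kappa_i$. Thus (ii) relaxes both the restriction on $k_1$ and the restriction on $h$ in the strict form of (H), and it allows the coefficients to vary between layers. If all $\kappa_i$ equal $\tau$, then $\lambda=(6+2/n)\tau$ replaces $8\tau$. If only $\kappa_7$ and $\kappa_9$ are nonzero, the gain is a factor of $n$.

Condition (5) holds for every $n$ when $k_4=k_6=k_7=k_9=0$.

## 5 Examples

Unspecified coefficients are zero throughout this section.

**Beyond diagonal dominance.** Take LeakyReLU with $0<a<1$, and let $k_1=-1$, $k_3=-\theta$ and $h<2/(1+\theta)$, for any $\theta>0$. Then $M=-I-\theta\Pi$, where
$$\Pi(\mathbf A)=(\mathbf A\mathbf 1\mathbf 1^\top+\mathbf 1\mathbf 1^\top\mathbf A)/(2n).$$
The operator $\Pi$ is self-adjoint for the Frobenius inner product, with smallest eigenvalue $0$ and largest eigenvalue $1$. Hence $\varrho=\max\{1-ha,\ h(1+\theta)-1\}<1$, and Corollary 4.3 applies. By contrast, (H) requires $\theta\le1$.

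As a matrix on $\mathbb R^\Omega$, $\Pi$ is nonnegative, with row sums $1$ and diagonal entries $1/n$. The entrywise absolute value of $I+hM$ therefore has constant row sums of at least $1+h(\theta(1-2/n)-1)$. When $\theta(1-2/n)>1$, its spectral radius exceeds one, so no diagonally weighted $\ell^1$ or $\ell^\infty$ norm makes the layer contractive. The Euclidean argument gives only $\mathrm{Lip}_1(\Psi^L)\le n\sqrt{1+\theta}\,\varrho^L$.

In this example the constants of our bound can be made explicit. Appendix D shows that, for every $n$,
$$\mathrm{Lip}_1(\Psi^L)\le\big(1+2\sqrt{1+\theta}\,L/\varrho\big)^2\varrho^L.\tag{6}$$

**The polynomial factor is necessary.** Take ReLU, $h=1$, $k_1=-1$ and $k_5=1$, which satisfy (H). The layer replaces each entry by the maximum of that entry and the mean of all entries. All matrices in $\mathcal J$ are row-stochastic, so $\varrho=1$, while $\gamma=1$ and $K\le3$.

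The empty graph is fixed. Starting from a single edge, every other entry equals $1-(1-2/n^2)^L$ after $L$ layers. The ratio of output distance to input distance thus tends to $L+1$ as $n\to\infty$.

**A joint condition is necessary for unshared weights.** Alternate the ReLU layer with $h=1$, $k_1=-1$, $k_4=1$ and the layer of the previous example. Both satisfy (H). Consider a matrix with off-diagonal entries $u/(n-1)\ge0$ and diagonal entries $y\ge0$. Its norm is $n(u+y)$, and the two layers act by
$$(u,y)\mapsto(u,\ u+y)\mapsto\big((1-1/n)(2u+y),\ u+y\big).$$
Each pair of layers therefore multiplies the distance between the complete graph and the empty graph by at least $3/2$. Imposing (H) separately on each layer permits exponential growth.

## 6 Summary and Discussion

For equivariant residual layers, the norm in which strict contraction is certified does not matter. Any certificate yields an $\ell^1$ guarantee at the same exponential rate, with constants independent of the number of nodes. This replaces the sufficient condition proposed in [1] with an exact criterion. Proposition 4.1 shows that passing to an equivalent norm, or to several layers, cannot be avoided in general.

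The exponent $m$ produced by our proof is large, and we have not determined its best value. For numerical certificates, the explicit bounds of Theorem 4.4(i) and (6) are preferable where they apply. Like [1, Theorem 4.3], our results concern the adjacency updates with fixed weights, and they do not describe the effect of an attack on training.

## References

[1] M. Eliasof, D. Murari, F. Sherry, C.-B. Schönlieb. Resilient graph neural networks: a coupled dynamical systems approach. arXiv:2311.06942.

[2] A. Davydov, A. V. Proskurnikov, F. Bullo. Non-Euclidean contraction analysis of continuous-time neural networks. arXiv:2110.08298.

[3] S. Jafarpour, A. Davydov, A. V. Proskurnikov, F. Bullo. Robust implicit networks via non-Euclidean contractions. arXiv:2106.03194.

[4] S. Kuang, X. Lin. Incremental stability in $p=1$ and $p=\infty$: classification and synthesis. arXiv:2604.00490.

[5] V. Centorrino, A. Gokhale, A. Davydov, G. Russo, F. Bullo. Euclidean contractivity of neural networks with symmetric weights. arXiv:2302.13452.

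[6] A. Gokhale, A. V. Proskurnikov, Y. Kawano, F. Bullo. Contracting neural networks: sharp LMI conditions with applications to integral control and deep learning. arXiv:2604.00119.

[7] G.-C. Rota, G. Strang. A note on the joint spectral radius. *Indag. Math.* 22, 1960.

[8] J. Epperlein, F. Wirth. The joint spectral radius is pointwise Hölder continuous. arXiv:2311.18633.

[9] M. J. Colbrook, G. Stepaniants. Numerical linear algebra, explained: twenty problem resolutions. arXiv:2611.40370.

[10] H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman. Invariant and equivariant graph networks. *ICLR*, 2019.

[11] C. Cai, Y. Wang. Convergence of invariant graph networks. arXiv:2201.10129.

[12] B. Bonnet, N. Pouradier Duteil, M. Sigalotti. Consensus formation in first-order graphon models with time-varying topologies. arXiv:2111.03900.

[13] B. Simon. Brownian motion, $L^p$ properties of Schrödinger operators and the localization of binding. *J. Funct. Anal.* 35, 1980.

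[14] K. D. Miller, F. Fumarola. Mathematical equivalence of two common forms of firing rate models of neural networks. *Neural Comput.* 24, 2012.

---

# Supplementary Material

## A Proofs for a Single Layer

**Proof of Lemma 3.2.** Every difference quotient of $\sigma$ lies in $[a,b]$. This gives the first assertion and the upper bound on the Lipschitz constant.

If $M$ is invertible, the coordinates of $M(\mathbf A)$ can be prescribed independently. Choose them at points where $\sigma$ is differentiable, with slopes arbitrarily close to $a$ or to $b$. Every $I+hDM$ with diagonal entries of $D$ in $\{a,b\}$ is then a limit of Jacobians of $\Psi$. Convexity of the operator norm gives the lower bound.

If $M(\mathbf A)=0$ with $\mathbf A\neq0$, then $\Psi(\mathbf A)-\Psi(0)=\mathbf A$. Thus $q<1$ forces every $M$ to be invertible. Every $J\in\mathcal J$ then has norm at most $q$, and equivalence of norms at fixed $n$ gives $\varrho\le q$. ∎

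**Proof of Proposition 4.1.** For (i), let $\mathbf A_*=e_1e_2^\top+e_2e_1^\top$. Then $\Psi(0)=0$ and
$$\Psi(\mathbf A_*)=(1+hak_1)\mathbf A_*+h\kappa\,(e_1e_1^\top+e_2e_2^\top).$$
The distance is multiplied by
$$|1+hak_1|+h\kappa\ge1+h\big((1-a)\kappa-a|\alpha|\big)>1.$$

For (ii), we argue as in [2, Lemma 7]. The extreme points of the $\ell^1$ ball are the relabellings of $\pm E_1$ and $\pm E_2$. If $d$ is the entry of $D$ on the support of $E_j$, then
$$\|(I+hDM)E_j\|_1=|1+hd\mu_j|+h\|DV_j\|_1.$$
The two terms involve different entries of $D$, so they can be maximized separately. Lemma 3.2 gives the formula. ∎

## B Proof of the Norm Transfer Theorem

**Conventions.** The letter $C$ denotes constants that depend only on $(p,c)$ and may change from line to line. In this appendix we take $\|x\|_1=\sum_{\omega\in\Omega}|x_\omega|$. This changes the norms of the main text by a factor of at most $p!$, which is absorbed in $C$.

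A norm $N$ is *absolute* if $|x|\le|y|$ entrywise implies $N(x)\le N(y)$. Its operator norm is written $\|\cdot\|_N$. *Invariant* always refers to node permutations.

We first construct an invariant absolute norm that controls products of matrices in $\mathcal J$. We then show that control in any such norm implies entrywise control.

### B.1 An absolute norm

**Lemma B.1.** We have $\varrho\ge1/(2\gamma)$. For every $q>\varrho$, there is an invariant absolute norm $N$ such that $\beta\|hM\|_N\le2\gamma q$ for every layer, and
$$\|J_\ell\cdots J_1\|_N\le(2+4\gamma L)\,q^\ell\qquad(L\ge1,\ 0\le\ell\le L,\ J_i\in\mathcal J).$$

*Proof.* If $\mu$ is an eigenvalue of $hM$, then $|1+a\mu|$ and $|1+b\mu|$ are at most $\varrho$. Hence $b-a=b(1+a\mu)-a(1+b\mu)\le2\beta\varrho$.

Following [7], define
$$\|x\|_*=\sup_{\ell\ge0}\ \sup_{J_i\in\mathcal J}q^{-\ell}\|J_\ell\cdots J_1x\|_1.\tag{7}$$
This is a norm, finite because $q>\varrho$, and $\|J\|_*\le q$ for $J\in\mathcal J$. It is invariant because $\mathcal J$ is closed under conjugation by node permutations.

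Put $N(x)=\max_E\|Ex\|_*$, where $E$ ranges over diagonal matrices with entries in $[-1,1]$. Then $N$ is invariant and absolute, and $N\ge\|\cdot\|_*$. For each such $E$, the matrix $(b-a)EhM$ is a difference of two members of $\mathcal J$. Therefore
$$\beta N(hMx)\le2\gamma q\|x\|_*,$$
which gives the bound on $hM$. For $x_l=J_l\cdots J_1x_0$, it also gives
$$N(x_{l+1}-x_l)\le2\gamma q\|x_l\|_*\le2\gamma q^{l+1}N(x_0).\tag{8}$$

If $q\ge1-1/(2L)$, then $q^j\le2q^\ell$ for $0\le j\le\ell\le L$. Summing (8) over $l<\ell$ proves the claim.

If $q<1-1/(2L)$, continue the sequence with arbitrary members of $\mathcal J$. Then $x_l\to0$, and summing (8) over $l\ge\ell$ gives
$$N(x_\ell)\le\frac{2\gamma q^{\ell+1}}{1-q}N(x_0)\le4\gamma Lq^\ell N(x_0).\qquad∎$$

**Lemma B.2.** Let $\mathcal T$ be a bounded set of equivariant matrices, and let $\bar T_{\eta\omega}=\sup_{T\in\mathcal T}|T_{\eta\omega}|$. Then $\bar T$ is equivariant, and $\|\bar T\|_N\le C\sup_T\|T\|_N$ for every absolute norm $N$.

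*Proof.* Equivariance is immediate. Choose a representative node tuple $(\omega_1,\dots,\omega_p)$ for each $\omega$. Partition the pairs $(\eta,\omega)$ according to their two channels and the equality pattern of their $2p$ node indices. There are at most $C$ cells, and an equivariant matrix is constant on each.

The indicator of a cell is a product of an indicator depending on $\eta$, an indicator depending on $\omega$, and $p^2$ factors of the form $\mathbb 1[\eta_i=\omega_j]$ or $1-\mathbb 1[\eta_i=\omega_j]$. For independent uniform signs $(\epsilon_v)_{v\in[n]}$, we have $\mathbb 1[\eta_i=\omega_j]=\mathbb E\,\epsilon_{\eta_i}\epsilon_{\omega_j}$. Diagonal sign matrices are isometries of $N$, so entrywise multiplication by this factor does not increase $\|\cdot\|_N$.

The restriction of $T$ to a cell thus has norm at most $2^{p^2}\|T\|_N$. This restriction is a scalar multiple of the indicator of the cell. Take the supremum over $T$ and sum over the cells. ∎

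### B.2 Entrywise norms

For $U\subset[n]$ with $|U|\le p$, let $G_U$ be the group of permutations fixing each node of $U$. It has at most $C$ orbits on $\Omega$. Counting the possible images of the nodes in $\omega\setminus U$ gives
$$C^{-1}n^{|\omega\setminus U|}\le|G_U\omega|\le n^{|\omega\setminus U|}.\tag{9}$$
For a matrix $P$ on $\mathbb R^\Omega$, define
$$\|P\|_U=\max_{\eta,\omega}\ |P_{\eta\omega}|\,n^{|\eta\setminus(\omega\cup U)|}.$$
Submatrices are always extended by zero.

**Lemma B.3.**

(i) $\|P\|_U\le\|P\|_\emptyset$ and $\|P\|_1\le C\|P\|_U$. If $P$ is equivariant, then $\|P\|_\emptyset\le C\|P\|_1$.

(ii) $\|PQ\|_U\le C\|P\|_U\|Q\|_U$.

(iii) The bound in (ii) improves by a factor $1/n$ if, in each sum $\sum_\xi P_{\eta\xi}Q_{\xi\omega}$, we keep only indices $\xi$ that miss some node of $(\eta\cap\omega)\setminus U$.

*Proof.* If $|V|\le3p$, at most $Cn^j$ indices $\xi$ satisfy $|\xi\setminus V|=j$. Hence
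$$\sum_\xi n^{-|\xi\setminus V|}\le C.\tag{10}$$
The first inequality in (i) is immediate, and the second follows from (10) with $V=\omega\cup U$. If $P$ is equivariant, its column $\omega$ is constant on $G_\omega\eta$, so (9) gives the third.

Checking each node separately, one finds
$$|\eta\setminus(\xi\cup U)|+|\xi\setminus(\omega\cup U)|=|\eta\setminus(\omega\cup U)|+|\xi\setminus(\eta\cup\omega\cup U)|+|(\eta\cap\omega)\setminus(\xi\cup U)|.$$
Together with (10), this proves (ii). In (iii), the last term is at least one. ∎

### B.3 From an absolute norm to entrywise bounds

**Proposition B.4.** Let $N$ be an invariant absolute norm, and let $B$ be equivariant. Let $J_1,\dots,J_L$ be any matrices with $|J_l|\le B$ entrywise. Write $P_{t,s}=J_t\cdots J_{s+1}$, with $P_{s,s}=I$. Suppose that $X\ge\max\{2,L\}$ and
$$\|B\|_1\le X,\qquad\|B\|_N\le X,\qquad\|P_{t,s}\|_N\le X\quad(0\le s\le t\le L).$$
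Then $\|P_{L,0}\|_\emptyset\le X^{m_0}$, where $m_0$ depends only on $(p,c)$.

*Proof.* By Lemma B.3(i), $\|J_l\|_\emptyset\le\|B\|_\emptyset\le CX$.

**Step 1: weights.** For $|U|\le p$, let $\Omega_U=\{\omega:U\subset\omega\}$. For $\omega\in\Omega_U$ with orbit $O=G_U\omega$, put
$$w_U(\omega)=N(\mathbf 1_O)/|O|.$$
Let $\eta\in\Omega_U$ have orbit $O'$. For every matrix $P$,
$$|x|\le\frac{\mathbf 1_O}{|O|}\quad\Longrightarrow\quad\sum_{\xi\in O'}|(Px)_\xi|\le\|P\|_N\,\frac{w_U(\omega)}{w_U(\eta)}.\tag{11}$$
To see this, call the sum $S$. Averaging the vector $\mathbf 1_{O'}|Px|$ over $G_U$ gives $S\,\mathbf 1_{O'}/|O'|$. Since $N$ is invariant and absolute,
$$S\,w_U(\eta)\le N(Px)\le\|P\|_N\,w_U(\omega).$$

Now take $P=B$ and $x=\mathbf 1_O/|O|$. By equivariance, $S=\sum_{\xi\in O'}B_{\xi\omega}$. This is at least $|G_\omega\eta|\,B_{\eta\omega}$, because $G_\omega\subset G_U$. By (9),
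$$B_{\eta\omega}\,n^{|\eta\setminus\omega|}\le CX\,\frac{w_U(\omega)}{w_U(\eta)}\qquad(\eta,\omega\in\Omega_U).\tag{12}$$

**Step 2: choice of scale.** Let $\nu\ge2$ be a large integer depending only on $(p,c)$. Since $w_{gU}(g\omega)=w_U(\omega)$ for every permutation $g$, the ratios $w_U(\omega)/w_U(\eta)$ take at most $C$ values over all $U$, $\omega$ and $\eta$. By the pigeonhole principle, there is
$$\Gamma=X^{\nu^i},\qquad0\le i\le C,$$
such that neither $n$ nor any of these ratios lies in $(\Gamma,\Gamma^\nu]$.

Call a quantity *moderate* if it is at most $\Gamma^C$. Throughout this proof, the constants $C$ are independent of $\nu$. Constants, $X$ and $L$ are moderate. Set $Z=\Gamma^{\nu/4}$. A moderate multiple of $(Z+1)^2\Gamma^{-\nu}$ is at most one when $\nu$ is large enough. We use this for only boundedly many estimates, so one choice of $\nu$ serves them all.

*Claim.* If $\|P_{t,s}\|_\emptyset\le Z$ whenever $t-s\le\ell$, then all these norms are at most $\Gamma^{C_0}$, where $C_0$ is independent of $\nu$ and $\ell$.

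The claim implies the proposition. Its hypothesis holds for $\ell=0$. If it holds for $\ell$, then by the claim and Lemma B.3(ii), products of length $\ell+1$ have norm at most $CX\Gamma^{C_0}$. This is at most $Z$ for large $\nu$. By induction,
$$\|P_{L,0}\|_\emptyset\le\Gamma^{C_0}\le X^{C_0\nu^{C}}.$$

It remains to prove the claim. All products below have length at most $\ell$.

**Step 3: reduction to one cluster.** Fix $U$, and assume that $U=\emptyset$ or $n>\Gamma^\nu$. Declare two indices of $\Omega_U$ equivalent if their weights differ by a factor of at most $\Gamma$. This relation is transitive, because no ratio lies in $(\Gamma,\Gamma^2]$. There are at most $C$ classes, which we call *clusters*. Order them by decreasing weight, and place $\Omega\setminus\Omega_U$ last as an additional class.

Obtain $\tilde J_l$ from $J_l$ by deleting the entries $(\eta,\omega)$ for which $\eta$ lies in an earlier class than $\omega$. Then
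$$\|\tilde J_l-J_l\|_U\le CX\Gamma^{-\nu}.$$
Indeed, for a deleted entry with $\omega\in\Omega_U$, we have $w_U(\omega)/w_U(\eta)<\Gamma^{-\nu}$, and (12) applies. For a deleted entry with $\omega\notin\Omega_U$, some node of $U$ lies in $\eta\setminus\omega$. Its contribution to the norm is therefore at most $\|B\|_\emptyset/n$.

Let $\tilde P_{t,s}=\tilde J_t\cdots\tilde J_{s+1}$. We have
$$\tilde P_{t,s}-P_{t,s}=\sum_{l=s+1}^tP_{t,l}(\tilde J_l-J_l)\tilde P_{l-1,s}.$$
Induction on $t-s$ gives
$$\|\tilde P_{t,s}-P_{t,s}\|_U\le CLX\,Z(Z+1)\Gamma^{-\nu}\le1.\tag{13}$$

The matrices $\tilde J_l$ are block triangular. Expand the restriction of $\tilde P_{t,s}$ to $\Omega_U\times\Omega_U$ according to the clusters visited and the times at which the cluster changes. This gives at most $CL^C$ terms with at most $C$ factors each. Each factor is a block of some $J_l$, or the diagonal block of some $\tilde P_{t',s'}$ on a cluster.

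The norms $\|\cdot\|_U$ and $\|\cdot\|_\emptyset$ agree on $\Omega_U\times\Omega_U$. By Lemma B.3(ii) and (13), we obtain the following reduction.

> If the diagonal blocks on all clusters have moderate norm, then so does the restriction of every $P_{t,s}$ to $\Omega_U\times\Omega_U$.

Fix a cluster, let $R_{t,s}$ be the corresponding diagonal block of $\tilde P_{t,s}$, and put $R_l=R_{l,l-1}$. Then
$$R_{t,l}R_{l,s}=R_{t,s},\qquad\|R_l\|_U\le CX,\qquad\|R_{t,s}\|_U\le Z+1.$$
For $x$ supported on the cluster,
$$|x_\xi|\le n^{-|\xi\setminus U|}\ \text{ for all }\xi\quad\Longrightarrow\quad\|R_{t,s}x\|_1\le CX\Gamma.\tag{14}$$
For the corresponding block of $P_{t,s}$, this follows from (9) and (11), summed over the pairs of orbits in the cluster. Passing to $\tilde P_{t,s}$ adds at most $C\|x\|_1\le C$, by (13) and Lemma B.3(i).

If $n\le\Gamma$, take $U=\emptyset$ and $x=n^{-p}e_\omega$ in (14). This gives $\|R_{t,s}\|_\emptyset\le Cn^{2p}X\Gamma$, which is moderate, and the claim follows from the reduction. From now on, $n>\Gamma^\nu$.

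**Step 4: induction on the number of shared nodes.** We prove the following statement for $r=p+1,p,\dots,0$:
$$(\mathrm S_r)\qquad|(P_{t,s})_{\eta\omega}|\,n^{|\eta\setminus\omega|}\ \text{ is moderate whenever }|\eta\cap\omega|\ge r.$$
The statement $(\mathrm S_{p+1})$ is vacuous, and $(\mathrm S_0)$ is the claim. Assume $(\mathrm S_{r+1})$, and fix $U$ with $|U|=r$ and a cluster in $\Omega_U$. By the reduction, it suffices to show that $\|R_{t,s}\|_U$ is moderate.

Split each matrix on the cluster as $Q=Q^\sharp+Q^\flat$. Here $Q^\sharp$ keeps the entries with $\eta\cap\omega\supsetneq U$, and $Q^\flat$ keeps those with $\eta\cap\omega=U$. By $(\mathrm S_{r+1})$ and (13), every $R_{t,s}^\sharp$ has moderate norm. Write $Q\approx Q'$ if $\|Q-Q'\|_U$ is moderate.

Fix $s\le t$. Define $F_s=R_{s,s}^\flat$ and, for $s<l\le t$,
$$F_l=R_{l,s}^\flat-R_lR_{l-1,s}^\flat=R_lR_{l-1,s}^\sharp-R_{l,s}^\sharp.$$
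The second expression shows that $F_l$ has moderate norm. The first gives $F_l^\sharp=-(R_lR_{l-1,s}^\flat)^\sharp$. In an entry $(\eta,\omega)$ of this last matrix, the set $(\eta\cap\omega)\setminus U$ is nonempty, while every contributing intermediate index satisfies $\xi\cap\omega=U$. Lemma B.3(iii) therefore gives
$$\|F_l^\sharp\|_U\le CX(Z+1)/n.\tag{15}$$
Also $\|F_s\|_U\le1$ and $F_s^\sharp=0$.

Telescoping yields $R_{t,s}=R_{t,s}^\sharp+\sum_{l=s}^tR_{t,l}F_l$. By (15), the terms $R_{t,l}F_l^\sharp$ contribute at most $CLX(Z+1)^2\Gamma^{-\nu}\le1$ in total. Hence
$$R_{t,s}\approx\sum_{l=s}^tR_{t,l}F_l^\flat.\tag{16}$$

We repeat the construction at the other end of the product. Define $F'_t=R_{t,t}^\flat$ and, for $s\le u<t$,
$$F'_u=R_{t,u}^\flat-R_{t,u+1}^\flat R_{u+1}=R_{t,u+1}^\sharp R_{u+1}-R_{t,u}^\sharp.$$
These matrices have moderate norm. They also satisfy (15), since the contributing intermediate indices now obey $\eta\cap\xi=U$. Telescoping yields $R_{t,l}=R_{t,l}^\sharp+\sum_{u=l}^tF'_uR_{u,l}$, and so
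$$R_{t,l}\approx\sum_{u=l}^t(F'_u)^\flat R_{u,l}.$$
Substituting this into (16), and using that $L$ and $\|F_l^\flat\|_U$ are moderate, we obtain
$$R_{t,s}\approx\sum_{s\le l\le u\le t}(F'_u)^\flat\,R_{u,l}\,F_l^\flat.\tag{17}$$

Consider the entry $(\eta,\omega)$ of one term. If $\xi\cap\omega=U$, then $\xi\setminus\omega=\xi\setminus U$. Thus, up to a moderate factor, column $\omega$ of $F_l^\flat$ satisfies the hypothesis of (14). Its image under $R_{u,l}$ therefore has moderate $\ell^1$ norm.

Likewise, every entry in row $\eta$ of $(F'_u)^\flat$ is bounded by a moderate multiple of $n^{-|\eta\setminus U|}\le n^{-|\eta\setminus\omega|}$. Hence each term of (17) has moderate norm. There are at most $(L+1)^2$ terms, so $\|R_{t,s}\|_U$ is moderate.

This proves $(\mathrm S_r)$. The induction has $p+1$ steps, so the final exponent $C_0$ depends only on $(p,c)$. ∎

### B.4 Proof of Theorem 4.2

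Fix $J_1,\dots,J_L\in\mathcal J$ and $q>\varrho$. Take $N$ from Lemma B.1, and let $\bar T$ be the majorant of the matrices $hM$ from Lemma B.2. The equivariant matrix $B=(I+\beta\bar T)/q$ dominates every $|J_l|/q$. Since $1/q\le2\gamma$, the two lemmas give
$$\|B\|_N\le C\gamma,\qquad\|B\|_1\le C\gamma K.$$

Proposition B.4 therefore applies to the matrices $J_l/q$, with $X=C\gamma KL$. This value does not depend on $q$. Letting $q\downarrow\varrho$, we obtain
$$\|J_L\cdots J_1\|_\emptyset\le(C\gamma KL)^{m_0}\varrho^L.$$
By Lemma B.3(i), the same bound holds in the $\ell^1$ operator norm, up to a factor $C$. Since $4\gamma KL\ge2$, all constants can be absorbed into $(4\gamma KL)^m$ for a suitable $m=m(p,c)$. Applying Lemma 3.2 along the two trajectories gives (3) and (4).

For part (ii), use (7) with $q=(1+\varepsilon)\varrho$ and the vectorized $\ell^1$ norm. Every layer is $q$-Lipschitz in this norm, and the term $\ell=0$ gives the lower bound. The upper bound follows from
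$$\sup_{L\ge1}L^m(1+\varepsilon)^{-L}\le\Big(\frac{m}{e\log(1+\varepsilon)}\Big)^m\le\Big(\frac m\varepsilon\Big)^m.\qquad∎$$

## C Proofs of the Explicit Rates

**Proof of Theorem 4.4(i).** We pass to the preactivation variable, which is the classical change of variables of [14]:
$$M(I+hDM)=(I+hMD)M.$$
Let $E$ be an extreme point of the $\ell^1$ ball, and let $d$ be the entry of $D$ on its support. Then
$$\|(I+hMD)E\|_1\le|1+hdk_1|+hd\kappa\le\varphi(\kappa),$$
where the last step uses convexity in $d$. Under (H), the middle expression equals
$$\max\{1-hd|\alpha|,\ hd(2\kappa-\alpha)-1\}\le1.$$
This proves the assertions about $\varphi(\kappa)$ and the seminorm.

Let $\delta_l$ be the difference of two trajectories after $l$ layers. Then
$$\|\delta_{l+1}-\delta_l\|_1\le h\|M\delta_l\|_1\le h\|M\delta_0\|_1\le2\|\delta_0\|_1,$$
which gives the bound $1+2L$. The remaining bound follows from $|\alpha|\|x\|_1\le\|Mx\|_1\le(|\alpha|+2\kappa)\|x\|_1$. ∎

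**The spectrum of $M$.** Substitution in (2) shows that $M$ preserves the matrices $f\mathbf 1\mathbf 1^\top+ngI_n$, and acts on $(f,g)^\top\in\mathbb R^2$ by
$$M_0=\begin{pmatrix}k_1+k_3+k_5+\frac{k_7+k_9}{n}&k_3+k_5+k_7+k_9\\[2pt]k_4+k_6+\frac{k_2+k_8}{n}&k_1+k_2+k_4+k_6+k_8\end{pmatrix}.$$
It also preserves the matrices $\mathbf f\mathbf 1^\top+\mathbf 1\mathbf f^\top+n\,\mathrm{diag}(\mathbf g)$ with $\mathbf f,\mathbf g\perp\mathbf 1$, and acts on $(\mathbf f,\mathbf g)$ by
$$M_1=\begin{pmatrix}k_1+\frac{k_3}{2}+\frac{k_9}{n}&\frac{k_3+k_9}{2}\\[2pt]k_4+\frac{2k_2}{n}&k_1+k_2+k_4\end{pmatrix}.$$
The orthogonal complement of these two spaces consists of the symmetric matrices with zero diagonal and zero row sums, on which $M=k_1I$. For $n\ge4$, it follows that
$$\mathrm{spec}(M)=\{k_1\}\cup\mathrm{spec}(M_0)\cup\mathrm{spec}(M_1).$$

**Proof of Theorem 4.4(ii).** Let $S$ be the map (2) with $k_1=0$ and $k_i=\kappa_i$ for $i\ge2$. It is entrywise nonnegative, it dominates every $|M-k_1I|$ in the family, and it acts by $Q$ on the span of $\mathbf 1\mathbf 1^\top$ and $nI_n$.

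For $\lambda'>\lambda$, the series
$$W=\sum_{l\ge0}(S/\lambda')^l(\mathbf 1\mathbf 1^\top)$$
therefore converges to a matrix with positive entries, and $S(W)\le\lambda'W$. In the norm $\max_{i,j}|\mathbf A_{ij}|/W_{ij}$, every member of $\mathcal J$ has norm at most $\varphi(\lambda')$. Letting $\lambda'\downarrow\lambda$ gives $\varrho\le\varphi(\lambda)$.

Conversely, $M=k_1I\pm S$ belongs to the family. Taking $D=dI$ produces the eigenvalues $1+hdk_1\pm hd\lambda$, so $\varrho\ge\varphi(\lambda)$. The final equivalence follows from
$$|1+hdk_1|+hd\lambda=\max\{1+hd(k_1+\lambda),\ hd(\lambda-k_1)-1\}.\qquad∎$$

**Proof of Theorem 4.4(iii).** Use the inner product
$$\langle\mathbf A',\mathbf A\rangle=\sum_{i\ne j}\mathbf A'_{ij}\mathbf A_{ij}+\frac wn\sum_i\mathbf A'_{ii}\mathbf A_{ii}.$$
Let $\mathbf u=\mathbf r-\mathbf y$ be the vector of off-diagonal row sums. In $\langle\mathbf A',M(\mathbf A)\rangle$, the terms coupling diagonal and off-diagonal entries are
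$$\begin{aligned}&\frac{k_3+k_9}{n}\mathbf u'^\top\mathbf y+\frac{k_5+k_7}{n^2}(\mathbf 1^\top\mathbf u')(\mathbf 1^\top\mathbf y)\\&\quad+\frac{w(k_4+k_3/n)}{n}\mathbf y'^\top\mathbf u+\frac{w(k_6+k_5/n)}{n^2}(\mathbf 1^\top\mathbf y')(\mathbf 1^\top\mathbf u).\end{aligned}$$
By (5), this expression is symmetric in $\mathbf A$ and $\mathbf A'$. The remaining terms are multiples of $\langle\mathbf A',\mathbf A\rangle$, $\mathbf u'^\top\mathbf u$, $\mathbf y'^\top\mathbf y$, $(\mathbf 1^\top\mathbf u')(\mathbf 1^\top\mathbf u)$ and $(\mathbf 1^\top\mathbf y')(\mathbf 1^\top\mathbf y)$. Hence $M$ is self-adjoint, as is every diagonal $D$.

Suppose that $H=-M$ is positive definite. As in [5, Lemma 17], use the norm $\|H^{1/2}\cdot\|$. We have
$$H^{1/2}(I+hDM)H^{-1/2}=I-hH^{1/2}DH^{1/2},\qquad aH\preceq H^{1/2}DH^{1/2}\preceq H.$$
This gives the upper bound on $\varrho$, and the choices $D=aI$ and $D=I$ give the lower bound.

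For $a>0$, the formula yields $\varrho<1$ when $\mathrm{spec}(hM)\subset(-2,0)$. The converse holds because $I+hM\in\mathcal J$ and the spectrum is real. ∎

## D Proof of the Explicit Bound (6)

Put $\chi=\sqrt{1+\theta}$ and $z=\chi h\theta L/\varrho$. Since $h\theta<2$, we have $z\le2\chi L/\varrho$.

Let $P_{t,s}=J_t\cdots J_{s+1}$ with $J_l\in\mathcal J$. For $S\subset\Omega$, let $P^S_{t,s}$ be the product of the principal submatrices of the $J_l$ on $S$. The compression of $-M$ to $S$ is self-adjoint for the Frobenius inner product, with spectrum in $[1,1+\theta]$. The preceding argument shows that $P_{t,s}^S$ multiplies Frobenius norms by at most $\chi\varrho^{t-s}$. If $S$ is a single index, the factor $\chi$ is not needed. For $x$ supported on $S$,
$$P_{t,s}x=P_{t,s}^Sx-h\theta\sum_{l=s+1}^tP_{t,l}\,D_l\,\mathbf 1_{\Omega\setminus S}\,\Pi P^S_{l-1,s}x.\tag{18}$$

First let $S$ consist of row and column $i$. For $j,j'\ne i$, we have $(\Pi x)_{jj'}=(x_{ij}+x_{ij'})/(2n)$, so
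$$\|\mathbf 1_{\Omega\setminus S}\Pi x\|_F\le\|x\|_F/\sqrt{2n}.$$
We also have $\|\cdot\|_1\le\sqrt{2n}\,\|\cdot\|_F$ on $S$, and $\|\cdot\|_1\le n\|\cdot\|_F$ in general. Therefore (18) gives
$$\|P_{t,s}x\|_1\le\chi\varrho^{t-s}\big(\sqrt{2n}+z\sqrt{n/2}\big)\|x\|_F.\tag{19}$$

Now let $E=(e_ie_j^\top+e_je_i^\top)/2$, where $i=j$ is allowed. The matrix $\Pi E$ is the sum of $(e_v\mathbf 1^\top+\mathbf 1e_v^\top)/(4n)$ for $v=i$ and for $v=j$. Each summand is supported on one row and column, and has Frobenius norm $\sqrt{2n+2}/(4n)$. Apply (18) with $S$ the support of $E$, and then (19), to obtain
$$\|P_{L,0}E\|_1\le\varrho^L\Big(1+z\,\frac{\sqrt{2n+2}}{2n}\big(\sqrt{2n}+z\sqrt{n/2}\big)\Big)\le\varrho^L(1+z)^2.$$
The matrices $\pm E$ are the extreme points of the $\ell^1$ ball, so (6) follows from Lemma 3.2. ∎
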